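# Relationship Privacy for Secrets with Joins

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study which facts about a database are protected by differential privacy. Rastogi, Hay, Miklau and Suciu showed that an ϵ-indistinguishable algorithm raises the belief in a *tuple* by a factor of at most $e^\epsilon$. This holds for independent adversaries, and equally for the larger class $\mathcal{PTLM}$ of negatively correlated ones. We ask what happens when the secret is itself a query, such as "Alice and Bob have a common friend".

For independent adversaries and $\epsilon\ge\ln 2$, we determine the worst-case factor of every Boolean secret exactly. For $\mathcal{PTLM}$ adversaries we prove a thinning theorem: a sample from the posterior, with each tuple kept with probability $e^{-\epsilon}$, can be coupled inside a sample from the prior. A conjunctive secret with $w$ subgoals therefore has factor at most $e^{w\epsilon}$, however many tuples it depends on. Negated subgoals cost only a constant depending on $w$.

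For general secrets the two classes of adversaries differ sharply. We give a secret with one join whose probability no independent adversary can raise by more than a factor of 4 when $\epsilon\le\ln2$. For any fixed $\epsilon>0$, one noisy count takes a $\mathcal{PTLM}$ adversary's belief in it from nearly 0 to nearly 1.

**Categories and Subject Descriptors:** H.2.8 [Database Management]: Statistical databases

**General Terms:** Security, Theory

**Keywords:** adversarial privacy, differential privacy, conjunctive queries, negative dependence

## 1. INTRODUCTION

Adversarial privacy compares what an adversary believes before and after seeing an algorithm's output. Rastogi et al. [15] used it to answer queries with joins, but the secrets they protect are essentially single tuples. In relational data, the secrets often have joins too.

**Application: Secrets in a social network**

Let $R(x,y)$ be the edge table of a network with $m$ nodes. Alice may wish to hide that she shares a contact with Bob, whoever that contact is. This fact depends on about $2m$ tuples, so group privacy gives no useful bound. A union bound over the possible contacts compares the posterior with the expected *number* of shared contacts, which can be far larger than the probability that there is one.

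| Secret | Independent adversaries | $\mathcal{PTLM}$ adversaries |
|---|---|---|
| Alice has a friend in a given set | $e^{\epsilon}$ | $e^{\epsilon}$ |
| Alice and Bob have a common friend | $e^{2\epsilon}$ | $e^{2\epsilon}$ |
| Alice lies on a triangle | $e^{3\epsilon}$ | $e^{3\epsilon}$ |
| Alice has a friend who is not Bob's friend | $O(e^{2\epsilon})$ | $O(e^{2\epsilon})$ |
| Alice can reach Bob | unbounded | unbounded |
| The number of 2-stars is not $L$ | $\le\max(2,e^\epsilon)^2$ | **unbounded** |

*Figure 1: Largest ratio of posterior to prior under ϵ-indistinguishability, over databases of all sizes. A 2-star is a pair of edges with the same source, and $L\ge1$.*

The equivalence theorem of [15] implies that negative correlations give an adversary no advantage in learning a tuple. We ask which secrets are protected, and for which of them negative correlations remain harmless. Our contributions are as follows.

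▶ For independent adversaries, we show that one combinatorial parameter governs the protection of every Boolean secret.

▶ For $\mathcal{PTLM}$ adversaries, we characterize ϵ-indistinguishability by a coupling of the whole posterior with the whole prior. This gives the exact protection of monotone secrets. A second argument covers existential secrets with negation.

▶ We show that for other secrets a $\mathcal{PTLM}$ adversary can be stronger than every independent one by an unbounded factor. This holds even under the numerical bounds that [15] places on adversaries.

Section 2 states the results and Section 3 proves them. Section 4 contains extensions, and Section 5 covers earlier work and open questions.

## 2. MAIN RESULTS

### 2.1 Background

Fix a finite set $Tup$ of tuples and a size $n$. An *instance* is an $n$-element subset of $Tup$. Two instances are *neighbors* if they differ by one swap, that is, by replacing one tuple with another. An algorithm $A$ is *ϵ-indistinguishable* [5] if, for every set $O$ of outputs, the function $f(I)=\Pr[A(I)\in O]$ satisfies

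$$f(I)\le e^\epsilon f(I')\quad\text{for all neighbors } I,I'. \tag{1}$$

An example is the *noisy count* $|I\cap B|+Lap(1/\epsilon)$, for any $B\subseteq Tup$. Throughout, $\epsilon>0$.

An *adversary* is a prior $P$ on instances, and $P(\cdot\mid O)$ is its posterior after an output event of positive probability. We consider two classes.

- $P\in\mathcal{BID}$ (*block-independent*, or simply independent) if it picks one tuple from each of $n$ disjoint blocks, independently. This is the usual model of $n$ independent records.
- $P\in\mathcal{PTLM}$ (*planar and totally log-submodular* [15]) if, for every $Q\subseteq Tup$, the law $P_Q$ of $I\cap Q$ satisfies $P_Q(S)P_Q(S')\ge P_Q(S\cap S')P_Q(S\cup S')$ for all $S,S'\subseteq Q$.

We use the second class only through the following result, which rests on work of Feder and Mihail [7]. Call $t$ *uncertain* if $0<P(t)<1$. "Monotone" means nondecreasing under inclusion.

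**FACT 2.1** ([15, Prop. 3.10]). *A prior on instances is $\mathcal{PTLM}$ iff it satisfies the following, and continues to do so after conditioning on the presence or absence of any tuples. For every uncertain $t$ and every monotone $\psi:2^{Tup}\to\mathbb R$ that does not depend on $t$,*

$$E[\psi\mid t]\le E[\psi\mid\neg t]. \tag{2}$$

The statement in [15] is for Boolean $\psi$, and the real-valued form follows by taking level sets. It implies $\mathcal{BID}\subseteq\mathcal{PTLM}$.

A *secret* is a Boolean property $\varphi$ of subsets of $Tup$ that holds on at least one instance.

**DEFINITION 2.2 (LEAKAGE FACTOR).** *$\Lambda_{\mathcal P}(\varphi)$ is the supremum of $P(\varphi\mid O)/P(\varphi)$ over all $P\in\mathcal P$ with $P(\varphi)>0$, all ϵ-indistinguishable algorithms, and all $O$.*

For a single tuple, [15, Thm. 2.12] gives $\Lambda_{\mathcal{PTLM}}\le e^\epsilon$. Our upper bounds hold for each $O$ and all secrets simultaneously, so the adversary may choose the secret after seeing the output.

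### 2.2 Independent Adversaries

A *cube* of dimension $d$ is specified by $d$ disjoint pairs of tuples and $n-d$ further tuples. It consists of the $2^d$ instances that contain the further tuples and one tuple from each pair.

**DEFINITION 2.3 (DIMENSION).** *$\dim\varphi$ is the largest dimension of a cube in which exactly one instance satisfies $\varphi$.*

Thus $\dim\varphi$ is the length of the longest conjunction obtained by restricting $\varphi$. A long conjunction is clearly vulnerable. Our first result says that there is no other kind of vulnerability.

**THEOREM 2.4 (ALL SECRETS).** *For every secret,*

$$e^{\epsilon\dim\varphi}\ \le\ \Lambda_{\mathcal{BID}}(\varphi)\ \le\ \max(2,e^\epsilon)^{\dim\varphi}.$$

*In particular, $\Lambda_{\mathcal{BID}}(\varphi)=e^{\epsilon\dim\varphi}$ when $\epsilon\ge\ln2$. For every $\epsilon<\ln 2$, the constant 2 is best possible.*

### 2.3 Monotone Secrets

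For a distribution $\mu$ on sets, let $\mu^{\theta}$ be its *thinning*: sample a set and keep each of its tuples independently with probability $\theta$. Write $\mu\preceq\mu'$ if samples from the two can be coupled so that the first is always a subset of the second.

The *width* of a monotone secret is the largest size of a minimal set satisfying it. A union of conjunctive queries with disequalities, each with at most $w$ subgoals, has width at most $w$.

**THEOREM 2.5 (THINNING).** *Let $\theta=e^{-\epsilon}$. The following are equivalent for an algorithm $A$.*

*(i) $A$ is ϵ-indistinguishable.*

*(ii) For all $P\in\mathcal{PTLM}$ and all $O$,*
$$P(\cdot\mid O)^{\theta}\preceq P\qquad\text{and}\qquad P^{\theta}\preceq P(\cdot\mid O).$$

*(iii) For all $P\in\mathcal{PTLM}$, all $O$, and every monotone secret $\varphi$, of width $w$ say,*
$$e^{-w\epsilon}P(\varphi)\le P(\varphi\mid O)\le e^{w\epsilon}P(\varphi).$$

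The upper bound is tight for each individual secret, provided the database has room for unrelated tuples.

**COROLLARY 2.6 (EXACT FACTOR).** *Let $\varphi$ be monotone of width $w\le n$, and suppose there are $n$ tuples on which it does not depend. Then for every ϵ,*
$$\Lambda_{\mathcal{PTLM}}(\varphi)=\Lambda_{\mathcal{BID}}(\varphi)=e^{w\epsilon}.$$

So a monotone query is protected uniformly in the database size exactly when its width is bounded.

### 2.4 Secrets with Negation

A *literal* asserts that a tuple is present or that it is absent. A *term* is a set of literals, read as a conjunction. An existential first-order sentence is, on each domain, a disjunction of terms whose size depends only on the sentence.

**THEOREM 2.7 (NEGATION).** *If $\varphi$ is a disjunction of any number of terms, each with at most $w\ge1$ literals, then*
$$\Lambda_{\mathcal{PTLM}}(\varphi)\le 8(8w)^w e^{w\epsilon}.$$

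### 2.5 Negative Correlation vs. Independence

These results suggest that $\mathcal{PTLM}$ adversaries are never much stronger than independent ones. This is false. Let $N(I)$ be the number of 2-stars in a graph $I$, and let $\varphi_L$ be the secret "$N(I)\ne L$".

**THEOREM 2.8 (SEPARATION).** *For every domain and database size, $\Lambda_{\mathcal{BID}}(\varphi_L)\le\max(2,e^\epsilon)^2$.*

*On the other hand, let $s\ge2$, $L\ge1$ and $m=3sL$. There is a $\mathcal{PTLM}$ prior on $m$-node graphs, with all edge probabilities at most $3/m$, and a noisy count with an output event $O$, such that*

$$P(\varphi_L)=1-\Big(1-\frac1s\Big)^{L},\qquad P(\varphi_L\mid O)=1-\Big(\frac{1-1/s}{\cosh^2(\epsilon/2)}\Big)^{L}.$$

Take $s=L^2$ and let $L$ grow. For any fixed ϵ, the prior tends to 0 and the posterior tends to 1. This adversary is certain of no edge, and for large $m$ it is $(\log m/m,\,0)$-bounded in the sense of [15].

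For fixed $L$ the secret is first-order, and the ratio still grows linearly in $m$. Hence Theorem 2.7 does not extend to Boolean combinations of existential sentences, even those of dimension 2.

## 3. TECHNICAL RESULTS

We write $K=e^\epsilon$ and $\theta=1/K$, and we denote the posterior by $\nu$. Thus $\nu(I)\propto f(I)P(I)$ for a positive function $f$ satisfying (1). Conditioning both $P$ and $\nu$ on a term preserves this relation.

For a noisy count of $B$ and the event $O=[n,\infty)$, we have

$$f(I)=\tfrac12K^{|I\cap B|-n}. \tag{3}$$

### 3.1 Conditioning on a Term

We use Strassen's theorem [19]: $\mu\preceq\mu'$ iff $E_\mu\psi\le E_{\mu'}\psi$ for all monotone $\psi$. The next lemma is a known consequence of (2), usually called stochastic covering [7, 14].

**LEMMA 3.1 (COVERING).** *Let $P\in\mathcal{PTLM}$, and let $C\subseteq W$ be terms with $P(W)>0$.*

*(a) Samples from $P(\cdot\mid W)$ and $P(\cdot\mid C)$ can be coupled to differ by at most $|W\setminus C|$ swaps.*

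*(b) $K^{-|W|}P(W)\le\nu(W)\le K^{|W|}P(W)$.*

PROOF. Let $t$ be uncertain. By (2) and Strassen's theorem, $I\sim P(\cdot\mid t)$ and $I'\sim P(\cdot\mid\neg t)$ can be coupled with $I\setminus\{t\}\subseteq I'$. Both have size $n$, so they are neighbors. Since $P$ is a mixture of these two laws, each can be coupled with $P$ within one swap. Adding one literal at a time gives (a). Part (b) follows from (a), (1) and the identity $\nu(W)/P(W)=E_P[f\mid W]/E_Pf$. ∎

### 3.2 Proof for Independent Adversaries (Theorem 2.4)

We first show that a secret of small dimension is dense in every cube that it meets. We then build a random cube that joins a posterior sample to a prior sample.

**LEMMA 3.2 (DENSITY).** *Let $\mu$ be a product distribution on a cube, giving probability at least $\rho$ to each tuple of each pair. If some instance of the cube satisfies $\varphi$, then $\mu(\varphi)\ge\rho^{\dim\varphi}$.*

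PROOF. If two instances satisfy $\varphi$, split the cube along a pair on which they differ. Both halves meet $\varphi$, and in one of them the conditional probability of $\varphi$ is at most $\mu(\varphi)$. Pass to that half and repeat.

We end in a cube with exactly one satisfying instance. Its dimension is at most $\dim\varphi$, so that instance has conditional probability at least $\rho^{\dim\varphi}$. The probability of $\varphi$ never increased along the way. ∎

**Upper bound.** Let $P_i$ be the prior on block $i$, and put $\rho=\min(1/2,\theta)$. Draw $X=(X_1,\dots,X_n)$ from $\nu$, and let $\nu_i$ be the conditional law of $X_i$ given $X_1,\dots,X_{i-1}$. Lemma 3.1(b), applied to the conditioned prior, gives $\nu_i\le KP_i$. Hence

$$r_i=\frac{P_i-\rho\,\nu_i}{1-\rho}$$

is a probability distribution, and it depends only on $X_1,\dots,X_{i-1}$.

Given $X$, draw $Y_i\sim r_i$ independently. Using fresh coins, set $Z_i=X_i$ with probability $\rho$, and $Z_i=Y_i$ otherwise.

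Given all variables and coins of index less than $i$, the law of $Z_i$ is $\rho\nu_i+(1-\rho)r_i=P_i$. So $Z$ has law $P$. Given $X$ and $Y$ instead, $Z$ has a product distribution on a cube containing $X$, with probabilities $\rho$ and $1-\rho\ge\rho$. By Lemma 3.2,

$$P(\varphi)=\Pr[Z\text{ satisfies }\varphi]\ \ge\ \rho^{\dim\varphi}\,\nu(\varphi).$$

**Lower bound.** Take a cube of dimension $d=\dim\varphi$ whose only satisfying instance is $I^*$. In each pair, let the prior choose the tuple of $I^*$ with probability $\eta$. Release the noisy count of $B=I^*$. By (3),

$$\frac{\nu(\varphi)}{P(\varphi)}=\Big(\frac{K}{1-\eta+K\eta}\Big)^d,$$

which tends to $K^d$ as $\eta\to0$.

**The constant 2.** Let $|Tup|=2n$ and $|B|=n$, and fix $c$ with $1/2<c<K/(1+K)$. Let $\varphi$ say that $|I\cap B|$ is even or exceeds $cn$.

If some pair of a cube does not affect the count, the satisfying instances of that cube come in twos. Otherwise half its instances have an even count. Therefore $\dim\varphi\le1$.

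Now pair each tuple of $B$ with a tuple outside $B$, and take the uniform prior on this cube. The count is $\mathrm{Bin}(n,1/2)$ under $P$, and by (3) it is $\mathrm{Bin}(n,K/(1+K))$ under $\nu$. As $n$ grows, $P(\varphi)\to1/2$ and $\nu(\varphi)\to1$. ∎

### 3.3 Proof of Thinning (Theorem 2.5)

Under a correlated prior, revealing a tuple changes the law of all the others. We control this effect by choosing which tuple to reveal, a device of Feder and Mihail [7].

Since $|I|$ is constant, $\sum_t\mathrm{Cov}_P(\mathbf 1_{t\in I},h)=0$ for every function $h$. Only uncertain tuples contribute to this sum. So, unless $P$ is a point mass, some uncertain $t$ satisfies

$$E_P[h\mid t]\ge E_P[h\mid\neg t]. \tag{4}$$

**(i) ⇒ (ii).** Let $T\psi(I)$ be the expected value of $\psi$ on the thinning of $I$. If $\psi$ is monotone, so is $T\psi$. By Strassen's theorem it suffices to prove, for monotone $\psi$,

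$$E_\nu T\psi\le E_P\psi\qquad\text{and}\qquad E_PT\psi\le E_\nu\psi. \tag{5}$$

We use induction on the number of uncertain tuples. If there are none, then $\nu=P$, and (5) follows from $T\psi\le\psi$.

For an uncertain $t$, put $\psi_1(J)=\psi(J\cup\{t\})$ and $\psi_0(J)=\psi(J\setminus\{t\})$. Both are monotone and do not depend on $t$. We have $T\psi=\theta T\psi_1+(1-\theta)T\psi_0$ on sets containing $t$, and $T\psi=T\psi_0$ on the other sets. Write $p=P(t)$ and $p'=\nu(t)$. Lemma 3.1(b) gives $\theta p'\le p$ and $\theta p\le p'$.

For the first inequality, choose $t$ by (4) with $h=\psi$, and put

$$a=E_P[\psi_1\mid t],\qquad b=E_P[\psi_0\mid\neg t],\qquad c=E_P[\psi_0\mid t].$$

Then $a\ge b$ by (4), and $b\ge c$ by (2). The induction hypothesis, applied to both conditioned priors, gives

$$\begin{aligned}
E_\nu T\psi&\le p'\big(\theta a+(1-\theta)c\big)+(1-p')b\\
&\le b+\theta p'(a-b)\ \le\ b+p(a-b)\ =\ E_P\psi .
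\end{aligned}$$

For the second inequality, choose $t$ by (4) with $h=T\psi$, and now put

$$a=E_P[T\psi_1\mid t],\qquad b=E_P[T\psi_0\mid\neg t],\qquad c=E_P[T\psi_0\mid t].$$

Again $c\le b$ by (2). By (4), $\theta a+(1-\theta)c\ge b$, and so $a\ge b$. Using the induction hypothesis in the last step,

$$\begin{aligned}
E_PT\psi&=p\big(\theta a+(1-\theta)c\big)+(1-p)b\\
&\le b+\theta p(a-b)\ \le\ b+p'(a-b)\ \le\ E_\nu\psi .
\end{aligned}$$

**(ii) ⇒ (iii).** A set satisfying $\varphi$ has a satisfying subset of size at most $w$. That subset survives thinning with probability at least $\theta^w$. Hence $\theta^w\nu(\varphi)\le\nu^\theta(\varphi)\le P(\varphi)$. The other inequality is symmetric.

**(iii) ⇒ (i).** Let $I,I'$ be neighbors and $t\in I\setminus I'$. Give them prior probabilities $\eta$ and $1-\eta$. This prior is in $\mathcal{BID}$. Applied to the secret $t$, (iii) yields $f(I)\le K(\eta f(I)+(1-\eta)f(I'))$. Let $\eta\to0$. ∎

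PROOF OF COROLLARY 2.6. The upper bound is (iii). For the lower bound, take a minimal satisfying set of size $w$. Pair each of its tuples with an irrelevant tuple, and add $n-w$ further irrelevant tuples. Exactly one instance of this cube satisfies $\varphi$. So $\dim\varphi\ge w$, and Theorem 2.4 applies. ∎

### 3.4 Proof for Negation (Theorem 2.7)

Thinning says nothing about terms with both kinds of literal. Instead we construct a bounded function that vanishes outside $\varphi$ and has large expectation under the prior.

**Weights.** For each instance satisfying $\varphi$, select one term of the disjunction that it satisfies. Let $a_W$ be $K^{-w}$ times the $\nu$-probability that $W$ is selected. Discard the terms with $a_W=0$. The remaining terms have $P(W)>0$, and $\sum_Wa_W=K^{-w}\nu(\varphi)$.

For every subset $C$ of a remaining term, Lemma 3.1(b) gives

$$\sum_{W\supseteq C}a_W\ \le\ K^{-w}\nu(C)\ \le\ P(C).$$

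Give $W$ the *weight* $a_W/P(W)$. Let $Z_C(I)$ be the total weight of the terms that contain $C$ and hold in $I$. The last display says

$$E_P[Z_C\mid C]\le1. \tag{6}$$

**Truncation.** Put $M=2^{w+1}$. Call $C$ *robust at $I$* if $I$ satisfies $C$ and $Z_C(I')>M$ for every $I'$ that satisfies $C$ and is within $w$ swaps of $I$. For $C\subseteq W$, Lemma 3.1(a), (6) and Markov's inequality give

$$P(C\text{ is robust}\mid W)\ \le\ P(Z_C>M\mid C)\ \le\ 1/M.$$

Call $W$ *good at $I$* if $I$ satisfies $W$ and no subset of $W$ is robust at $I$. There are at most $2^w$ subsets, so $P(W\text{ is good})\ge P(W)/2$. Let $G_C(I)$ be the total weight of the terms that contain $C$ and are good at $I$. Then

$$E_P\,G_\emptyset\ \ge\ \tfrac12K^{-w}\nu(\varphi). \tag{7}$$

**LEMMA 3.3 (BOUNDED WEIGHT).** *For all $I$ and $C$, $\;G_C(I)\le2M(4w)^{w-|C|}$.*

PROOF. Fix $I$ and suppose that $C$ is a largest counterexample. Some good term contains $C$, so $|C|\le w$ and $I$ satisfies $C$.

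Let $I'$ satisfy $C$ and be within $w$ swaps of $I$. At most $2w$ literals are true in $I$ and false in $I'$, and none of them is in $C$. For each such literal $\ell$, maximality gives $G_{C\cup\{\ell\}}(I)\le2M(4w)^{w-|C|-1}$. The good terms that avoid these literals still hold in $I'$. Hence

$$Z_C(I')\ >\ 2M(4w)^{w-|C|}-2w\cdot2M(4w)^{w-|C|-1}\ \ge\ M.$$

So $C$ is robust at $I$, which is impossible for a subset of a good term. ∎

The function $G_\emptyset$ vanishes outside $\varphi$, so $E_PG_\emptyset\le2M(4w)^wP(\varphi)$. Together with (7), this gives

$$\nu(\varphi)\le4M(4w)^wK^wP(\varphi)=8(8w)^wK^wP(\varphi).\qquad∎$$

### 3.5 Proof of the Separation (Theorem 2.8)

**Independent adversaries.** On a cube of dimension $d$, the function $N-L$ is a polynomial of degree at most 2 in the $d$ binary choices. A function on $\{0,1\}^d$ that is nonzero at exactly one point has degree $d$. So $\dim\varphi_L\le2$, and Theorem 2.4 applies.

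**The prior.** We use a determinantal distribution. If vectors $(v_t)_{t\in Tup}$ span $\mathbb R^n$, then the distribution $P(I)\propto\det(v_t:t\in I)^2$ satisfies (2) under all conditionings [10, Sec. 6]. By Fact 2.1 it is $\mathcal{PTLM}$.

Let $n=sL$. The nodes are $n$ sources, $n$ red targets and $n$ blue targets. Divide the sources into $L$ groups of size $s$, and give each group its own orthogonal copy of $\mathbb R^s$. For source $i$ of a group, define

$$u_i=e_i,\qquad u'_i=e_i-\tfrac2s\mathbf 1,$$

where $\mathbf 1$ is the all-ones vector of that copy. Each edge from $i$ to a red target receives the vector $u_i/\sqrt n$. Each edge from $i$ to a blue target receives $u'_i/\sqrt n$. All other edges receive 0.

Equal vectors cannot occur together, so a source has at most one red edge and at most one blue edge. By symmetry among the targets, each edge has probability at most $1/n=3/m$.

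The difference $u_i-u'_i$ is the same for all sources of a group. Thus two sources of one group cannot both have two edges, since their four vectors would be dependent. Each group therefore contains at most one 2-star, and $\varphi_L$ fails exactly when every group contains one.

**The posterior.** Release the noisy count of blue edges and take $O=[n,\infty)$. By (3), both the prior and the posterior are proportional to $\det^2\cdot\lambda^{\#\text{blue}}$, with $\lambda=1$ and $\lambda=K$ respectively. Under either law the groups are independent and contain $s$ edges each. Summing over the choice of targets cancels the factors $1/\sqrt n$, so we may work with the vectors $u_i,u'_i$ of a single group.

The matrix $H=\mathrm{Id}-\frac2s\mathbf 1\mathbf 1^{\top}$, whose columns are the $u'_i$, is orthogonal. By the Cauchy–Binet formula, the total weight of a group is

$$\det(\mathrm{Id}+\lambda HH^{\top})=(1+\lambda)^s .$$

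A group has no 2-star exactly when each of its sources has one edge. If $S$ is the set of sources whose edge is blue, the determinant is then

$$\det\big(\mathrm{Id}-\tfrac2s\mathbf 1\mathbf 1_S^{\top}\big)=1-2|S|/s .$$

Put $\pi=\lambda/(1+\lambda)$ and let $X\sim\mathrm{Bin}(s,\pi)$. The probability that the group has no 2-star is

$$E\Big(1-\frac{2X}s\Big)^2=(1-2\pi)^2+\frac{4\pi(1-\pi)}s=1-4\pi(1-\pi)\Big(1-\frac1s\Big).$$

Finally, $4\pi(1-\pi)$ equals 1 at $\lambda=1$ and equals $1/\cosh^2(\epsilon/2)$ at $\lambda=K$. Multiplying over the groups gives both formulas. ∎

As in [15], privacy here is a worst-case requirement over outputs. The event $O$ is unlikely under the prior. It has probability $1/2$, however, whenever every source has exactly one edge and that edge is blue. Such graphs lie in the support of $P$ and satisfy $\varphi_L$.

## 4. EXTENSIONS

### 4.1 Joins in Both the Query and the Secret

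Algorithm 2.1 of [15] is not ϵ-indistinguishable, but our bounds transfer to it. Let $q$ count the embeddings of a connected loopless graph with $v\ge2$ nodes and $g$ edges. Let $m\ge3$, $\gamma\ge g/m$ and $\lambda=(8(v+1)g^2\ln m)^{g-1}$.

With probability $g/(\gamma m)$ the algorithm returns a uniform element of $\{0,\dots,m^v\}$. Otherwise it returns $q(I)+Lap(\lambda/\epsilon)$. We round the latter to the nearest element of $\{0,\dots,m^v\}$, so that both branches have the same range.

**PROPOSITION 4.1 (BOUNDED ADVERSARIES).** *Let $P\in\mathcal{PTLM}$ have at most $\ln m$ certain edges, with every other edge of probability at most $\ln m/m$. For every output $O$ of this algorithm and every monotone $\varphi$ of width $w$,*

$$e^{-w\epsilon}P(\varphi)-\gamma\ \le\ P(\varphi\mid O)\ \le\ e^{w\epsilon}P(\varphi)+\gamma .$$

PROOF. By (2), $P(S\subseteq I)\le\prod_{t\in S}P(t)$. Put $j=\lceil(v+15)\ln m\rceil$. A given node meets $j$ or more uncertain edges with probability at most $(2\ln m)^j/j!\le e^{-j}$. Let $\mathcal G$ be the set of instances in which every node meets at most $D=(v+16)\ln m$ edges. Then $P(I\notin\mathcal G)\le m^{-v-14}$.

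In an instance of $\mathcal G$, an edge belongs to at most $gD^{v-2}\le\lambda$ embeddings. So $q(I)-q(J)\le\lambda|I\setminus J|$ for $I,J\in\mathcal G$. The function

$$\tilde q(I)=\min_{J\in\mathcal G}\big(q(J)+\lambda|I\setminus J|\big)$$

therefore agrees with $q$ on $\mathcal G$, and it changes by at most $\lambda$ between neighbors. Running the algorithm with $\tilde q$ is ϵ-indistinguishable.

The likelihoods $f$ and $\tilde f$ of the two algorithms agree on $\mathcal G$, and both lie between $g/(\gamma m(m^v+1))$ and 1. The two posteriors thus differ in total variation by at most $2E_P|f-\tilde f|/E_Pf\le\gamma$. Apply Theorem 2.5 to the second one. ∎

### 4.2 Approximate Indistinguishability

Suppose (1) holds only with an additive error $\delta$. Then $f+\delta/(K-1)$ satisfies (1) exactly, and our upper bounds use nothing else about $f$. If $\Lambda$ is any of the factors in Theorems 2.4, 2.5 and 2.7, the corresponding priors satisfy

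$$\Pr[O\mid\varphi]\le\Lambda\Pr[O]+\delta\,\frac{\Lambda-1}{K-1}.$$

For a monotone secret of width $w$, this has the parameters of group privacy for $w$ records.

### 4.3 Negative Leakage

For a monotone secret of width $w$, Theorem 2.5 gives $P(\neg\varphi\mid O)\le P(\neg\varphi)+1-e^{-w\epsilon}$. Some additive term is unavoidable, already for $w=2$. Let $\varphi$ be "there is a 2-star", and take $L=1$ in Section 3.5. Then $P(\neg\varphi)=1/s$, while $P(\neg\varphi\mid O)\ge\tanh^2(\epsilon/2)$.

## 5. DISCUSSION & RELATED WORK

### 5.1 Recap

Against independent adversaries, a secret is vulnerable exactly when it contains a long conjunction. Negative correlations add nothing for monotone secrets, and existential secrets keep a bounded leakage factor. Beyond these classes, negative correlations can turn a protected secret into a disclosed one.

### 5.2 Related Differential Privacy Results

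The closest result is [15, Prop. 4.4]. It protects monotone properties of a set of tuples when the adversary knows that exactly one of them is present. On the support of the prior such a property has width at most one. Theorem 2.5 removes the assumption and covers every width.

For attacks on many records at once, the most general bounds we know are those of Swanberg et al. [20], which extend [3, 18]. They require independent records and a success measure that is a sum of per-record terms, and in that setting they are sharper than ours. They leave other success measures as an open problem. For pure privacy and $\epsilon\ge\ln2$, Theorem 2.4 gives the optimal multiplicative bound for an arbitrary success event. Theorems 2.5 and 2.7 also dispense with independence. Cohen et al. [4] give a general definition of security against such attacks.

Ghosh and Kleinberg [8] bound inference about one record under positively affiliated or weakly correlated priors. The Pufferfish framework [9] allows arbitrary secrets and priors. Mechanisms for it [17], and translations from differential privacy [2], are calibrated to given pairs of secrets and a given set of priors. Our bounds depend only on the form of the secret.

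**Other Related Work.** Queries were used as secrets by Miklau and Suciu [12], who required perfect secrecy. Evfimievski et al. [6] introduced log-submodular priors to privacy.

For independent priors, comparing posterior and prior one record at a time is standard; see for example [18]. For those priors the factor $e^{w\epsilon}$ can also be derived from Reimer's inequality [16], even with negation. Negative association alone does not imply inequalities of that type [11].

The choice of tuple in (4) is due to [7]. The weighting in Section 3.4 follows the planting arguments for spread families [1, 13]. Those arguments use independence, which we replace by robustness under swaps. Lemma 3.2 is a halving argument in the style of the Schwartz–Zippel lemma, and Section 4.1 uses the standard Lipschitz extension.

### 5.3 Open Questions and Future Work

We have not characterized all secrets with bounded leakage against $\mathcal{PTLM}$. By Theorems 2.7 and 2.8, they include the existential secrets and form a strict subclass of the secrets of bounded dimension. We also do not know whether the constant $8(8w)^w$ in Theorem 2.7 can be replaced by 1. Finally, for $\epsilon<\ln2$, Theorem 2.4 determines the leakage of an individual secret only up to a factor $(2e^{-\epsilon})^{\dim\varphi}$.
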